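# Limits of Local Causal Discovery with Background Knowledge under Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Local causal discovery decides whether a target variable causes another by examining the causal graph near the target. Zheng, Liu and He showed how to combine it with direct, ancestral and non-ancestral background knowledge, and proposed latent confounding as the next step. We determine how much locality survives that step. Without latent variables, only knowledge about the target's chain component matters. With latent confounders and non-ancestral knowledge about $k$ other variables, we prove that the largest distance at which a statement can matter lies between $2k$ and $4k+2$. The upper bound allows any amount of direct and ancestral knowledge, and follows from a decomposition theorem for equivalence classes of ancestral graphs. The lower bound also shows that correct knowledge can make discovery harder for every algorithm. On an $n$-node graph of degree 8, the local structure takes five Markov blankets to determine without knowledge, and $\Omega(n)$ with it. On another graph, three statements raise the number of conditional independence tests from $O(1)$ to at least $2^{n-19}$.

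## 1 Introduction

Many causal questions concern a single variable. A counterfactually fair predictor, for instance, can be built once the descendants of the sensitive attribute are known. Observational data usually leave several causal graphs possible, so a target $X$ stands in one of three relations to another variable $Y$ (Fang et al., 2022a):

- a *definite cause*, when it is an ancestor of $Y$ in all remaining graphs;
- a *definite non-cause*, when it is an ancestor of $Y$ in none of them;
- a *possible cause*, when it is an ancestor of $Y$ in some but not all.

Background knowledge removes graphs and sharpens these relations. Zheng et al. (2024) showed that it can be used without learning the whole graph. Their method explores Markov blankets outward from $X$ along undirected edges. It is complete because the undirected components of the graph can be oriented independently, so knowledge about other components can be ignored. Their work assumes that there are no latent variables, and it ends by suggesting an extension to partial ancestral graphs (PAGs).

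In this paper, we study how local such an extension can be. We allow latent confounders and assume no selection bias. We find that a statement "$N$ is not a cause of $T$" couples the orientations near $N$. Such couplings can be chained across colliders, between variables that are marginally independent. We also prove that they are the only source of long-range influence beyond the undirected components.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives the upper bound and Section 5 the lower bounds. Section 6 discusses what remains open. All proofs are in Appendix B.

The paper makes three contributions:

- We give a decomposition theorem for PAGs. With non-ancestral knowledge about $k$ variables besides $X$, it shows that all statements beyond distance $4k+2$ can be discarded.
- We construct graphs of bounded degree in which a statement at distance $2k$ orients an edge at $X$. The radius is therefore $\Theta(k)$.
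- We prove that knowledge can raise the cost of local discovery from a constant to linearly many Markov blankets, or to exponentially many tests. These bounds are unconditional and cover adaptive, randomized algorithms.

## 2 Related Works and Methods

**Local structure learning.** Under causal sufficiency, Fang et al. (2022a) identified the three relations locally, and Zheng et al. (2024) added background knowledge. Schubert et al. (2026) and Ahn et al. (2026) give further local methods that use knowledge. With latent variables, Xie et al. (2024) and Li et al. (2025, 2026) learn local structures and causal relations from data alone. We know of no earlier bound on the distance over which knowledge acts in a PAG.

**Background knowledge with latent variables.** Complete orientation rules are known for tiered knowledge (Andrews et al., 2020) and for knowledge of all marks at chosen nodes (Wang et al., 2022). Venkateswaran and Perković (2024) give sound rules for general edge marks.

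The closest work is Wang and Zhou (2026). They give a complete polynomial-time method for knowledge of tails, and prove that complete orientation is NP-hard with one known arrowhead. Their reduction, like our construction, makes two arrowheads conflict through the descendants of their nodes. It needs unbounded cliques and concerns computation on a given PAG. We instead ask which part of the graph must be learned, and how many queries that takes.

**Methods.** Our decomposition starts from a graph with few bidirected edges and adds arrowheads one at a time, a strategy due to Zhang and Spirtes (2005). Our exponential bound hides a missing edge in a clique, as in Zhang et al. (2024) and Franquesa Monés et al. (2026). Here that clique is irrelevant to the target until knowledge is supplied.

## 3 Preliminaries

### 3.1 Basic concepts

A causal DAG with latent variables induces a maximal ancestral graph (MAG) on the observed variables $\mathbf V$. The MAG has the same separations and ancestral relations among $\mathbf V$, and every MAG arises in this way (Richardson and Spirtes, 2002). We say that $A$ *causes* $B$ if $A$ is an ancestor of $B$.

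A PAG $\mathcal P$ represents a Markov equivalence class $[\mathcal P]$ of MAGs, which we call its *members*. Its edges are →, ↔, ∘→ and ∘–∘, where a circle is a mark that varies among members. A *circle component* is a maximal set of nodes connected by ∘–∘ edges, possibly a single node. It plays the role of a chain component. Appendix A gives the remaining terminology.

Background knowledge $\mathcal B$ is a set of *ancestral* statements $F\rightsquigarrow T$ ("$F$ causes $T$") and *non-ancestral* statements $N\not\rightsquigarrow T$. The first node of a statement is its *subject*. Direct causal information $F\to T$ is an ancestral statement about adjacent nodes, so it needs no separate treatment. We write $[\mathcal P,\mathcal B]$ for the members that satisfy $\mathcal B$, and assume that this set is nonempty. The three causal relations are taken over this set.

### 3.2 Problem formulation and existing result

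Even without latent variables, knowledge can act across an entire undirected component. We therefore measure distance with those components contracted.

**Definition 1.** The *distance* between two nodes of $\mathcal P$ is the least number of edges other than ∘–∘ on a path between them. The *reach* $\rho(k)$ is the least $r\ge0$ with the following property for all $\mathcal P$, $X$ and $\mathcal B$. If at most $k$ nodes other than $X$ are subjects of non-ancestral statements, then deleting every statement whose subject is farther than $r$ from $X$ changes the relation of $X$ to no node.

Under causal sufficiency, the corresponding quantity is zero for every $k$. Indeed, whether one node causes another depends only on the edges at the first node (Fang et al., 2022b, Theorem 3), and components can be oriented independently (Zheng et al., 2024, Theorem 8).

To measure the cost of learning, we give an algorithm $\mathbf V,X,Y,\mathcal B$ and an oracle for an unknown MAG satisfying $\mathcal B$. It must return the relation of $X$ to $Y$ for every such MAG. A randomized algorithm may err with probability $1/3$. We consider two oracles:

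- A *test* asks whether $\mathbf V_1\perp\mathbf V_2\mid\mathbf S$, for arbitrary disjoint sets.
- A *blanket query* at $v$ returns the Markov blanket $\mathrm{MB}(v)$ and the answers to all tests inside $\mathrm{MB}(v)\cup\{v\}$.

One pass through the main loop of Algorithm 1 of Zheng et al. (2024) amounts to one blanket query.

## 4 Decomposition of background knowledge in a PAG

Circle components cannot in general be oriented independently. We now describe larger parts that can. Fix a set $\mathbf N$ of nodes, called *anchors*.

**Definition 2.** The *zone* of an anchor $N$ consists of:

- $N$ itself;
- every neighbour $v$ of $N$ whose edge has a circle at $N$;
- every node $q$ joined to such a $v$ by an edge with no arrowhead at $q$.

The *cells* are the parts of the finest partition of $\mathbf V$ in which each zone and each circle component lies within one part. We write $\mathbf K(u)$ for the cell of $u$.

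**Theorem 1.** *Choose any member $\mathcal M_{\mathbf K}\in[\mathcal P]$ for each cell $\mathbf K$. Then there is a single member $\mathcal M\in[\mathcal P]$ such that*
$$de(u,\mathcal M)\supseteq de(u,\mathcal M_{\mathbf K(u)})\qquad\text{for all }u\in\mathbf V,$$
*with equality whenever $u$ is an anchor.*

The inclusion preserves ancestral statements, and the equality preserves non-ancestral statements about anchors. This gives a counterpart of the decomposition of Zheng et al. (2024).

**Corollary 1.** *Let the anchors be $X$ and the subjects of the non-ancestral statements in $\mathcal B$. Deleting any statements with subjects outside $\mathbf K(X)$ leaves the family $\{de(X,\mathcal M):\mathcal M\in[\mathcal P,\mathcal B]\}$ unchanged. Consequently, $\rho(k)\le4k+2$.*

In particular, if all knowledge is direct or ancestral, only statements within distance two of $X$ matter, however many there are.

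## 5 Lower bounds for local discovery with background knowledge

### 5.1 Propagation by non-ancestral information

Let $\varphi$ be a formula in conjunctive normal form in which each clause has two or three distinct variables. We build a DAG $\mathcal G_\varphi$ from units and links. It serves only to specify an equivalence class; the members that satisfy the knowledge will have bidirected edges.

A *unit* $u$ has five nodes and the edges
$$X_u,U_u\to E_u^0,E_u^1,T_u,\qquad E_u^0,E_u^1\to T_u.$$
Here an arrow between lists stands for all edges from the first list to the second.

A *port* of $X_u$ is a pair $(P,R)$ of children of $X_u$ with $P\to R$, such as $(E_u^a,T_u)$. It is *active* in a graph if $X_u$ causes $P$ but not $R$. To *link* ports $(P,R)$ and $(P',R')$, add a new *link node* $A$ and the edges
$$P,P'\to A,\qquad P,P',A\to R,R'.$$

Each variable $x_i$ gets a unit $i$ and the statement $X_i\not\rightsquigarrow T_i$. The *port of a literal* in $x_i$ is $(E_i^a,T_i)$, where $a$ is the value that makes the literal false. For a clause with two literals, link their ports.

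For a clause with three literals, build the following *gadget*.

1. Add two units $c,c'$ and a node $S_c$.
2. Link $(E_c^0,T_c)$ with $(E_{c'}^0,T_{c'})$. This is the *inner* link.
3. Link the ports $\pi_1=(E_{c'}^1,T_{c'})$, $\pi_2=(E_c^1,S_c)$ and $\pi_3=(T_c,S_c)$ with the ports of the first, second and third literal, respectively. These are the *outer* links.
4. Make $S_c$ a child of the ten nodes of the two units, the four link nodes, and the three nodes $E_i^a$ in the literals' ports.
5. Add the statements $X_c\not\rightsquigarrow S_c$ and $X_{c'}\not\rightsquigarrow T_{c'}$.

Let $\mathcal B_\varphi$ be the set of all these statements, and let $\mathcal P_\varphi$ be the PAG of $\mathcal G_\varphi$.

**Theorem 2.** *The PAG $\mathcal P_\varphi$ has no ∘–∘ edge. If $\varphi$ is satisfiable, then $[\mathcal P_\varphi,\mathcal B_\varphi]$ is nonempty, and $X_i$ is*

- *a definite cause of $E_i^a$ if and only if $x_i=a$ in every satisfying assignment;*
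- *a definite non-cause of $E_i^a$ if and only if $x_i=a$ in no satisfying assignment.*

Thus every circle component is a single node, and the $X_i$ are marginally independent. Even so, their edges can be coupled by an arbitrary formula.

**Example 1.** Take $\varphi=\bigwedge_{i=1}^k(x_{i-1}\vee\neg x_i)$, and write $\mathcal G_k,\mathcal B_k$ for its graph and knowledge. The units $0,\dots,k$ form a chain, in which a node $A_i$ links $(E_{i-1}^0,T_{i-1})$ with $(E_i^1,T_i)$. The graph has $6k+5$ nodes and degree at most 8.

Put $X=X_0$ and $Y=E_0^1$. Both constant assignments satisfy $\varphi$, so under $\mathcal B_k$ the node $X$ is a possible cause of $Y$. Now add one statement at the far end:
$$\mathcal B_k^+=\mathcal B_k\cup\{X_k\not\rightsquigarrow E_k^0\}.$$
It forces $x_k=1$ and hence $x_0=1$, so $X$ becomes a definite cause of $Y$. Its subject is at distance $2k$ from $X$.

**Corollary 2.** *For every $k\ge0$, we have $2k\le\rho(k)\le4k+2$.*

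### 5.2 The number of Markov blankets and tests

Zheng et al. (2024, Theorem 2) proved that direct knowledge does not increase the number of tests their algorithm uses, for a fixed exploration order. We show that, under latent confounding, non-ancestral knowledge can increase the cost for every algorithm.

For $n\ge6k+7$, let $\mathcal G_{k,n}$ be $\mathcal G_k$ together with a complete DAG on a set $\mathbf Z$ of $n-6k-5$ new nodes, and the edges $X_k\to Z\to T_k$ for all $Z\in\mathbf Z$.

**Theorem 3.** *Let $k\ge2$, $X=X_0$ and $Y=E_0^1$.*

1. *For each of $\mathcal G_k$ and $\mathcal G_{k,n}$, five blanket queries determine the local structure of $X$ without knowledge. So do $O(1)$ tests. Precisely, in the PAG of any MAG giving the same answers, the edges at $X$ are $X$ ∘→ $E_0^0$, $X$ ∘→ $Y$ and $X$ ∘→ $T_0$.*
2. *With knowledge $\mathcal B_k^+$ and the blanket oracle of $\mathcal G_k$, every deterministic algorithm makes at least $k/4$ queries.*
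3. *With knowledge $\mathcal B_k$ and the test oracle of $\mathcal G_{k,n}$, the node $X$ is still a possible cause of $Y$, but every deterministic algorithm makes at least $2^{n-6k-7}$ tests.*

*For randomized algorithms, both lower bounds hold in expectation after division by three.*

With $k=2$, three correct statements raise the cost from $O(1)$ to at least $2^{n-19}$ tests without changing the answer. Since $Y$ is adjacent to $X$, the relation is just the mark at $X$ on their edge. The lower bounds therefore also apply to learning the local structure.

### 5.3 Running time with bounded Markov blankets

For the method of Zheng et al. (2024), small Markov blankets keep all enumerations small. Theorem 2 shows that they do not suffice here.

**Corollary 3.** *Given a PAG, non-ancestral knowledge and a member satisfying it, deciding whether $X$ is a definite cause of $Y$ is coNP-hard. So is deciding whether it is a definite non-cause. This holds for degree at most 17 and Markov blankets of bounded size. Under the exponential time hypothesis, neither problem can be solved in time $2^{o(n)}$ on such graphs with $n$ nodes.*

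On graphs of bounded degree, the exact search of Wang and Zhou (2026, Corollary 2) takes time $2^{O(s)}\mathrm{poly}(n)$ when $s$ nodes carry knowledge. Under the same hypothesis, Corollary 3 shows that this exponent cannot be reduced to $o(s)$.

## 6 Discussion

Under latent confounding, the types of knowledge differ in their locality. Direct and ancestral information acts within distance two. Non-ancestral information, which amounts to a set of directed edges under causal sufficiency, can extend the reach linearly. A complete local method thus cannot stop at a boundary of arrowheads, or at any radius fixed independently of the knowledge.

Three questions remain. Our bounds on $\rho(k)$ differ by about a factor of two. Corollary 1 says which statements can be discarded, but does not give a procedure for learning the cell from data. Finally, Theorem 1 assumes that there is no selection bias.

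## A Graph terminologies and definitions

All MAGs here have only directed and bidirected edges. We write $pa$, $an$ and $de$ for parents, ancestors and descendants. Each node is its own ancestor and descendant. A graph is *ancestral* if it has no directed cycle and no directed path between the ends of a bidirected edge.

An inner node of a path is a *collider* if both of its edges have an arrowhead at it. A *collider path* is a path whose inner nodes, if any, are all colliders. It is *inducing* if each inner node is also an ancestor of an endpoint. A path is *open* given $\mathbf S$ if its non-colliders avoid $\mathbf S$ and its colliders lie in $an(\mathbf S)$. Two sets are *separated* by $\mathbf S$ if no path between them is open. An ancestral graph is *maximal* if any two nonadjacent nodes can be separated.

A path $\langle x,a,b\rangle$ is *unshielded* if $x,b$ are nonadjacent. A path $\langle x,q_1,\dots,q_r,a,b\rangle$ with $r\ge1$ is *discriminating for $a$* if $x,b$ are nonadjacent and each $q_i$ is a collider on the path and a parent of $b$. A path in a PAG is *possibly directed* if none of its edges has an arrowhead at its earlier end.

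## B Proofs

### B.1 Existing results and lemmas

We use six known facts.

**(F1)** An ancestral graph is maximal if and only if no inducing path joins nonadjacent nodes (Richardson and Spirtes, 2002). In a MAG, nonadjacent nodes $v,w$ are separated by some set of nodes, each joined to $v$ by a collider path (Maathuis and Colombo, 2015, Lemma 4.1).

**(F2)** Two MAGs are equivalent if and only if they have the same adjacencies, the same unshielded colliders, and the same collider status of $a$ on every path discriminating for $a$ in both (Spirtes and Richardson, 1996). On an unshielded or discriminating path as in Appendix A, the node $a$ lies in no set separating $x$ and $b$ if it is a collider, and in every such set otherwise. The nodes $q_i$ lie in every such set.

**(F3)** Replacing $a\to b$ by $a\leftrightarrow b$ in a MAG gives an equivalent MAG under the following conditions (Zhang and Spirtes, 2005, Lemma 1):

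- (t1) there is no other directed path from $a$ to $b$;
- (t2) $c\to a$ implies $c\to b$, and $c\leftrightarrow a$ implies $c\to b$ or $c\leftrightarrow b$;
- (t3) no path ending in $a,b$ is discriminating for $a$.

**(F4)** Turning every ∘→ edge of a PAG into →, and orienting the circle components acyclically without unshielded colliders, gives a member (Zhang, 2008, Theorem 2).

**(F5)** If a PAG has a possibly directed path from $u$ to $v$, then an edge between them has no arrowhead at $u$ (Maathuis and Colombo, 2015, Lemma 7.5).

**(F6)** Rules R0–R4 of FCI are sound and find every arrowhead of the PAG (Ali et al., 2005; Zhang, 2008). The first arrowhead at a node $u$ cannot come from R2 or R3, which require an earlier one. It comes from R4 only if $u$ is the discriminated node. So if $u$ carries an arrowhead in the PAG, then either the PAG has an edge $w\to u$ (R1), or $u$ is an unshielded or discriminated collider in every member (R0, R4).

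The next lemma certifies the members that we construct.

**Lemma 1.** *Let $\mathcal G$ be a DAG with a fixed topological order. Let $\mathcal H$ be an ancestral graph obtained by making some of its edges bidirected. Let $dis(v)$ consist of $v$ and the nodes joined to $v$ by a bidirected path of $\mathcal H$ with no node later than $v$. If*
$$dis(v)\cup pa(dis(v),\mathcal G)\subseteq pa(v,\mathcal G)\cup\{v\}\qquad\text{for all }v,\tag{1}$$
*then $\mathcal H$ is a MAG equivalent to $\mathcal G$.*

*Proof.* Consider a collider path of $\mathcal H$ between nonadjacent nodes $x,y$, and let $v$ be its latest node. Each edge of the path at $v$ has an arrowhead at $v$. Hence all inner nodes lie in $dis(v)$, and each endpoint lies in $dis(v)$ or is a parent of an inner node. By (1), $x,y\in pa(v,\mathcal G)\cup\{v\}$. Since $x,y$ are nonadjacent, $v$ is an inner node and a common child of $x,y$ in $\mathcal G$.

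As $\mathcal H$ is ancestral, $v$ is an ancestor of neither endpoint. So $\mathcal H$ is maximal by (F1). Paths with two edges show that $\mathcal H$ has no new unshielded collider, and it clearly loses none.

Finally, let $\langle x,q_1,\dots,q_r,a,y\rangle$ be discriminating in both graphs. In $\mathcal G$ we have $a\to q_r$, so $a$ is a non-collider and every inner node is an ancestor of $y$. If $a$ were a collider in $\mathcal H$, the first paragraph would make some inner node a child of $y$ in $\mathcal G$, creating a cycle. Now apply (F2). ∎

### B.2 Proof for Theorem 1

**Step 1: a starting member.** Turn every ∘→ edge into →. Orient each circle component by a topological order of $\mathcal M_{\mathbf K}$, where $\mathbf K$ is the cell containing it. An unshielded path of two ∘–∘ edges is a non-collider in $\mathcal M_{\mathbf K}$, so its middle node precedes one of its ends. By (F4), the result $\mathcal L$ is a member. With $\mathcal H=\mathcal L$, it satisfies
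$$u\to v\text{ in }\mathcal M_{\mathbf K(u)}\quad\Longrightarrow\quad u\to v\text{ in }\mathcal H.\tag{2}$$

**Step 2: the edges to be changed.** For each anchor $N$, put $\mathbf D_N=de(N,\mathcal M_{\mathbf K(N)})$. Say that $N$ *cuts* an edge $a\to b$ of $\mathcal L$ if $a\in\mathbf D_N$ and $b\notin\mathbf D_N$. We claim that in this case every parent of $b$ in $\mathcal L$ lies in $\mathbf K(N)$.

Take a directed path $N=u_0\to\dots\to u_r=a$ in $\mathcal M_{\mathbf K(N)}$. Suppose that $u_i$ is adjacent to $b$, as holds for $i=r$. In $\mathcal M_{\mathbf K(N)}$, their edge has an arrowhead at $u_i$, because $b\notin\mathbf D_N$. The path $\langle u_i,\dots,a,b\rangle$ is possibly directed in $\mathcal P$, so by (F5) this mark is a circle in $\mathcal P$. If $i\ge1$, the collider $\langle u_{i-1},u_i,b\rangle$ must therefore be shielded, and $u_{i-1}$ is adjacent to $b$.

By induction, $N$ is adjacent to $b$ with a circle at $N$. All parents of $b$ in $\mathcal L$ then lie in the zone of $N$, which proves the claim.

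In particular, $\mathbf K(a)=\mathbf K(N)$. Since $b\notin\mathbf D_N$, the edge $a\to b$ is not in $\mathcal M_{\mathbf K(a)}$. Thus making cut edges bidirected preserves (2).

**Step 3: changing them.** Number the nodes in a topological order of $\mathcal L$. The *length* of an edge is the difference between the numbers of its ends. Make the cut edges bidirected one at a time, in order of nondecreasing length.

Suppose that the current graph $\mathcal H$ is a member and that the next edge $a\to b$ is cut by $N$. Write $\mathbf K=\mathbf K(N)$. We check the conditions of (F3).

*(t1).* Another directed path from $a$ to $b$ would leave $\mathbf D_N$ along a shorter edge. That edge has already been changed.

*(t2).* Suppose that the edge between $c$ and $a$ has an arrowhead at $a$ in $\mathcal H$. By (2), it has one in $\mathcal M_{\mathbf K}$. Then $\langle c,a,b\rangle$ is a collider in $\mathcal M_{\mathbf K}$ and a non-collider in $\mathcal H$, so $c,b$ are adjacent. Since $\mathcal H$ is ancestral, $c\to a$ forces $c\to b$, while $c\leftrightarrow a$ excludes $b\to c$.

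*(t3).* Suppose that $\langle x,q_1,\dots,q_r,a,b\rangle$ is discriminating in $\mathcal H$. By (t1) we cannot have $a\to q_r$, so $q_r\leftrightarrow a$. All inner nodes are parents of $b$, so they lie in $\mathbf K$ by Step 2. By (2), their arrowheads on the path are also present in $\mathcal M_{\mathbf K}$. In that graph, the edge between $a$ and $b$ has an arrowhead at $a$ as well. So the path is a collider path in $\mathcal M_{\mathbf K}$.

Take a set separating $x$ and $b$. By (F2) applied to $\mathcal H$, it contains every inner node. The path is then open in $\mathcal M_{\mathbf K}$, which contradicts equivalence.

Hence the final graph $\mathcal M$ is a member and satisfies (2).

**Step 4: descendants.** Let $w\ne u$ be a descendant of $u$ in $\mathcal M_{\mathbf K(u)}$, and take a shortest directed path from $u$ to $w$ there. Its consecutive triples are unshielded non-colliders, so they are non-colliders in $\mathcal M$. By (2), its first edge is directed away from $u$ in $\mathcal M$, and hence so is each later edge. This proves the inclusion. For an anchor $N$, no directed edge of $\mathcal M$ leaves $\mathbf D_N$, which gives equality. ∎

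### B.3 Proof for Corollary 1

Let $\mathcal M'$ be a member satisfying the retained statements, and let $\mathcal M^*\in[\mathcal P,\mathcal B]$. Apply Theorem 1 with $\mathcal M'$ on $\mathbf K(X)$ and $\mathcal M^*$ on every other cell. Each statement holds in the member chosen for its subject's cell, so it holds in $\mathcal M$. Also $de(X,\mathcal M)=de(X,\mathcal M')$. Thus deletion adds no descendant set, and it clearly removes none.

A zone lies within distance 2 of its anchor. Two anchors whose zones meet a common circle component are therefore within distance 4. This relation connects the anchors of $\mathbf K(X)$, of which there are at most $k+1$, so each is within distance $4k$ of $X$. Every node of the cell lies in a circle component meeting one of their zones, and so is within distance $4k+2$ of $X$. ∎

### B.4 Proof for Theorem 2

Every edge of $\mathcal G_\varphi$ belongs to an unshielded collider. Indeed, the two parents of an $E$-node or a link node are nonadjacent. At $T_u$, pair $X_u$ with $U_u$, pair $E_u^0$ with $E_u^1$, and pair any other parent with $X_u$. At $S_c$, pair the nodes of unit $c$ with $X_{c'}$, and all other parents with $X_c$. Thus there is no ∘–∘ edge.

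**From members to assignments.** Every member has two properties.

(a) *Each $X_u$ causes $E_u^0$ or $E_u^1$.* This holds because $\langle E_u^0,X_u,E_u^1\rangle$ is an unshielded non-collider.

(b) *Two linked ports are never both active.* Let $A$ be their link node. If the port $(P,R)$ of $X_u$ is active, then $X_u\to P$. The unshielded non-collider $\langle X_u,P,A\rangle$ gives $P\to A$, so $A$ does not cause $R$. But $\langle R,A,R'\rangle$ is also an unshielded non-collider, so $A$ causes $R$ or $R'$.

Take a member satisfying $\mathcal B_\varphi$. By (a), we can choose for each $i$ a value $a_i$ such that $X_i$ causes $E_i^{a_i}$. We claim that every such choice satisfies $\varphi$.

The port of each false literal is active, so (b) settles the clauses with two literals. If three literals of a clause are false, then $\pi_1,\pi_2,\pi_3$ are inactive. By the gadget's statements, $X_{c'}$ does not cause $E_{c'}^1$, and $X_c$ causes neither $E_c^1$ nor $T_c$. By (a), both ports of the inner link are then active, contradicting (b).

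**From assignments to members.** Fix a satisfying assignment $(a_i)$. We choose a set $\mathbf Q_u$ of children of each $X_u$. For a variable, let $\mathbf Q_i=\{E_i^{1-a_i},T_i\}$. For a gadget, select a true literal, say the $j$th, and use this table.

| $j$ | $\mathbf Q_c$ | $\mathbf Q_{c'}$ | Linked ports of the gadget that will be active |
|---|---|---|---|
| 1 | $E_c^1,T_c,S_c$ | $E_{c'}^0,T_{c'}$ | $\pi_1$ and $(E_c^0,T_c)$ |
| 2 | $E_c^0,T_c,S_c$ | $E_{c'}^1,T_{c'}$ | $\pi_2$ and $(E_{c'}^0,T_{c'})$ |
| 3 | $E_c^1,S_c$ | $E_{c'}^1,T_{c'}$ | $\pi_3$ and $(E_{c'}^0,T_{c'})$ |

Let $\mathbf D_u$ be the set of nodes reachable from $X_u$ in $\mathcal G_\varphi$ by directed paths avoiding $\mathbf Q_u$, including $X_u$. Obtain $\mathcal H$ by making every edge from $\mathbf D_u$ to $\mathbf Q_u$ bidirected, for all $u$.

No directed edge of $\mathcal H$ leaves $\mathbf D_u$, and $\mathcal G_\varphi$ is acyclic, so $\mathcal H$ is ancestral. Among its former children, $X_u$ causes exactly those outside $\mathbf Q_u$. Hence $\mathcal H$ satisfies $\mathcal B_\varphi$, no two linked ports are both active, and $X_i$ causes $E_i^a$ exactly when $a=a_i$.

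It remains to verify (1). Use the following topological order: all $X$- and $U$-nodes; all $E$-nodes; link nodes with two $E$-parents; the nodes $T_c$ of the gadgets' first units; the other link nodes; the other $T$-nodes; the nodes $S_c$.

If a port of $X_u$ is linked with $(P',R')$, then $P'$ is not a descendant of $X_u$ in $\mathcal G_\varphi$. So the bidirected edges are of three kinds:

- (I) $X_u\leftrightarrow E_u^a$, for one value of $a$;
- (II) edges from $T_u$ to nodes of unit $u$, or to link nodes of an active port $(E_u^a,T_u)$;
- (III) edges from $S_c$ to nodes of its gadget, where an outer link node occurs only if its port $\pi_j$ is active.

We check (1) for each type of node.

- An $X$-node, $U$-node or link node has no bidirected edge to an earlier node, so (1) is immediate.
- For $v=E_u^a$, only edges of kind (I) count. Thus $dis(v)\subseteq\{v,X_u\}$, and $X_u$ has no parents.
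- For $v=T_u$, only kinds (I) and (II) count. A link node has at most one edge of kind (II), since its ports are not both active. So $dis(v)$ contains only nodes of unit $u$ and link nodes of its ports $(E_u^a,T_u)$. These nodes and their parents lie in $pa(T_u)\cup\{T_u\}$.
- For $v=S_c$, a bidirected edge leaving the gadget joins an outer link node to the $T$-node of a variable. The literal's port is then active and the gadget's port is not. That link node therefore has no bidirected edge within the gadget. So $dis(v)$ stays in the gadget, whose nodes and their parents all lie in $pa(S_c)\cup\{S_c\}$.

By Lemma 1, $\mathcal H$ is a member.

The two directions show that $X_i$ causes $E_i^a$ in some member of $[\mathcal P_\varphi,\mathcal B_\varphi]$ exactly when some satisfying assignment has $x_i=a$. Using (a), they also show that it fails to do so in some such member exactly when some satisfying assignment has $x_i=1-a$. ∎

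### B.5 Proof for Corollary 2

The upper bound is Corollary 1. For the lower bound, let $k\ge1$ and use Example 1.

The member built from the all-one assignment satisfies $\mathcal B_k^+$. In any member satisfying $\mathcal B_k^+$, property (a) shows that $X_k$ causes $E_k^1$. If $X_i$ causes $E_i^1$, then (b) and (a) show that $X_{i-1}$ causes $E_{i-1}^1$. Hence $X$ is a definite cause of $Y$. Once the extra statement is deleted, the all-zero member is admitted, and in it $X$ does not cause $Y$.

To bound the distance, give $X_i,U_i,T_i$ the label $2i$, give $E_i^0$ the label $2i+1$, and give $E_i^1,A_i$ the label $2i-1$. Adjacent labels differ by at most one, and there are no ∘–∘ edges. So $X_k$ is at distance at least $2k$ from $X$. ∎

### B.6 Proof for Theorem 3

**Part 1.** Let $\mathcal G$ be either graph, and drop the subscript on the nodes of unit 0. Let $\mathbf W$ consist of units 0 and 1 together with $A_1,A_2,E_2^1$. It has 13 nodes and equals $\mathrm{MB}(E^0)\cup\{E^0\}$. Its only outside ancestors are $X_2,U_2$, whose only child in $\mathbf W$ is $E_2^1$. Hence the separations inside $\mathbf W$ are those of the induced DAG $\mathcal G_{\mathbf W}$.

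Use all tests inside $\mathbf W$, together with the five tests
$$v\perp\mathbf V\setminus\mathbf W\mid\mathbf W\setminus\{v\},\qquad v\text{ in unit }0.$$
These five independences hold in $\mathcal G$. The blanket queries at the five nodes of unit 0 determine all these answers. Let $\mathcal M'$ be any MAG giving the same answers, and let $\mathcal P'$ be its PAG.

*Adjacencies.* A collider path of $\mathcal M'$ starting at a node $v$ of unit 0 stays in $\mathbf W$. Otherwise, its part up to the first outside node would be open given $\mathbf W\setminus\{v\}$. By (F1), the tests inside $\mathbf W$ determine the neighbours of $v$, which are thus the same as in $\mathcal G$.

By (F2), the triples $\langle X,E^a,U\rangle$, $\langle X,T,U\rangle$, $\langle E^0,T,E^1\rangle$, $\langle X,T,A_1\rangle$ and $\langle X,T,E_1^1\rangle$ are unshielded colliders in $\mathcal M'$. So in $\mathcal P'$ every edge at $T$ has an arrowhead at $T$, and every edge at $X$ or $U$ has an arrowhead at its other end.

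*No arrowhead at $X$ or $U$.* Suppose that $u\in\{X,U\}$ carries an arrowhead in $\mathcal P'$. There is no edge $w\to u$. By (F6) and (F2), there is then a collider path $\langle x,\dots,u,b\rangle$ with $x,b$ nonadjacent, such that no set separating them contains $u$. Here $b$ is in unit 0 and $x\in\mathbf W$, so they are also nonadjacent in $\mathcal G$. Since $u$ has no parents in $\mathcal G$, the set $an(\{x,b,u\},\mathcal G_{\mathbf W})$ contains no common child of $x,b$. Removing $x,b$ from it gives a separating set that contains $u$, a contradiction.

*Circles at $X$.* By (F4), some member of $[\mathcal P']$ has all edges at $X$ and $U$ directed outward. In it, $T$ has no children, and the only neighbours of $E^1$ are $X,U,T$. So $X\to E^a$ is the only directed path from $X$ to $E^a$. As $X$ carries no arrowhead, (t2) is vacuous and (t3) follows from (t1). By (F3), either of these two edges can be made bidirected.

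For the edge to $T$, first make $X\leftrightarrow E^0$. Next, if $E^1\to T$, make it bidirected. This is allowed by (F3), because the other neighbours of $E^1$ are parents of both $E^1$ and $T$. Now $X\to T$ satisfies (t1) and (t2).

A path violating (t3) would place $X$ in every set separating $T$ from some nonadjacent $x\in\mathbf W$. But $\{E^0,A_1,E_1^1\}$ separates $T$ from every such $x$ in $\mathcal G$, and hence in $\mathcal M'$. So $X\leftrightarrow T$ also occurs in a member, and all three marks at $X$ are circles.

**A counting argument.** Suppose that an input has $t$ alternatives, each consistent with the same knowledge and having a different correct answer. Suppose that each query distinguishes the input from at most $c$ of them. A deterministic algorithm must distinguish the input from every alternative, so it makes at least $t/c$ queries. A randomized algorithm must distinguish it from each alternative with probability at least $1/3$, since otherwise its two output distributions are too close. It therefore makes at least $t/(3c)$ queries in expectation.

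**Part 2.** For $1\le l\le k$, delete the edges added by the $l$th link, leaving $A_l$ isolated. This removes the $l$th clause. Set $x_i=0$ for $i<l$ and $x_i=1$ for $i\ge l$. By B.4, this gives a member satisfying $\mathcal B_k^+$ in which $X$ does not cause $Y$. We thus have $k$ alternatives.

Let $v$ be in unit $i$ or equal to $A_i$. Then $v$ and its children lie in the ancestral set $an(\{T_{i-1},T_i,T_{i+1}\})$, with out-of-range indices omitted. The blanket query at $v$ changes only if a deleted edge points into this set. The deleted edges point into $A_l,T_{l-1},T_l$, so this requires $i-1\le l\le i+2$. Apply the counting argument with $c=4$.

**Part 3.** For $\mathcal G_{k,n}$, repeat the construction of B.4 for each constant assignment, placing $\mathbf Z$ just after the $X$- and $U$-nodes. The only new bidirected edges join $\mathbf Z$ to $T_k$. The nodes of $\mathbf Z$ and their parents are parents of $T_k$, so (1) still holds. Thus $X$ is a possible cause of $Y$ under $\mathcal B_k$.

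Fix distinct $Z_1,Z_2\in\mathbf Z$. For $\mathbf J\subseteq\mathbf Z\setminus\{Z_1,Z_2\}$, reorient the clique $\mathbf Z\cup\{X_k\}$ in the order
$$\mathbf J,\quad Z_1,\quad Z_2,\quad\text{the rest of }\mathbf Z,\quad X_k.$$
The resulting DAG $\mathcal G_{\mathbf J}^+$ has the same adjacencies and unshielded colliders as $\mathcal G_{k,n}$, so the two are equivalent. Delete $Z_1\to Z_2$ to obtain $\mathcal G_{\mathbf J}$.

*The knowledge is consistent with $\mathcal G_{\mathbf J}$.* Use the construction of B.4 with $\mathbf Q_i=\{E_i^0,T_i\}$ for $i<k$ and $\mathbf Q_k=\{T_k\}$, placing $\mathbf Z$ first. No two linked ports are both active. The only bidirected edge at $X_k$ goes to $T_k$, and all parents of $X_k$ are parents of $T_k$. So (1) holds as before.

*The answer changes.* Every member of the class of $\mathcal G_{\mathbf J}$ has the unshielded collider $\langle Z_1,X_k,Z_2\rangle$ and the unshielded non-collider $\langle Z_1,X_k,E_k^1\rangle$. Hence $X_k\to E_k^1$. Properties (a) and (b) still hold, so the induction in B.5 makes $X$ a definite cause of $Y$.

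*Each test detects at most one $\mathbf J$.* Compare a test $\mathbf V_1\perp\mathbf V_2\mid\mathbf S$ in $\mathcal G_{\mathbf J}$ and $\mathcal G_{\mathbf J}^+$, using the moral graph of $an(\mathbf V_1\cup\mathbf V_2\cup\mathbf S)$.

Suppose first that the test involves a proper descendant of $Z_2$. Then the two ancestral sets coincide and contain a common child of $Z_1,Z_2$. The moral graphs coincide, and so do the answers.

Otherwise, neither ancestral set contains $X_k$ or $T_k$. Each splits into a part within $\mathbf J\cup\{Z_1,Z_2\}$ and a part outside $\mathbf Z$, with no edge between them. The outside part is the same in both graphs. On $\mathbf J\cup\{Z_1,Z_2\}$, the graph $\mathcal G_{\mathbf J}^+$ has no independence, and $\mathcal G_{\mathbf J}$ has only $Z_1\perp Z_2\mid\mathbf J$. So the answers can differ only if $\mathbf J=\mathbf S\cap\mathbf Z$.

Apply the counting argument with $c=1$ and $t=2^{|\mathbf Z|-2}=2^{n-6k-7}$. ∎

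### B.7 Proof for Corollary 3

Let $\psi$ have $m$ clauses, each on three distinct variables. Add a variable $x_0$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by
$$(\neg x_0\vee\ell_1\vee y)\wedge(\neg y\vee\ell_2\vee\ell_3),$$
with a new variable $y$ for each clause. Setting $x_0$ and all new variables to zero satisfies the result. It has a satisfying assignment with $x_0=1$ exactly when $\psi$ is satisfiable.

Following Tovey (1984), replace each variable that occurs more than three times by one copy per occurrence, and join the copies in a cycle of implications. Keep the name $x_0$ for one of its copies. The resulting formula $\varphi$ has size $O(m)$, and each variable occurs at most three times.

In $\mathcal G_\varphi$, the nodes $S_c$ have degree 17 and all other nodes have degree at most 12. Markov blankets are the same in all members, so they are those of this DAG and have bounded size. The PAG is computable in polynomial time by the rules of Zhang (2008), and B.4 turns the known satisfying assignment into a member satisfying $\mathcal B_\varphi$.

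By Theorem 2, $\psi$ is unsatisfiable if and only if $X_0$ is a definite cause of $E_0^0$, and also if and only if $X_0$ is a definite non-cause of $E_0^1$. This proves coNP-hardness. The graph has $O(m)$ nodes, so the last claim follows from the sparsification lemma (Impagliazzo et al., 2001). ∎
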